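# Bounds on the Number of Edge Filtrations for Lossless Topological Graph Representation with Real-Valued Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Topological Edge Diagram (TED) of Shin et al. (2024) stores all node features of a graph in the persistence diagrams of one edge filtration. Its neural implementation is justified for countable feature spaces. We study how many continuous edge filtrations are needed when the features range over $\mathbb R^N$ and the graphs have at most $k$ edges. Under the usual hypotheses for TED (no isolated nodes, and features that determine degrees), we show that $\lceil(4-1/k)N\rceil$ filtrations suffice. When $k$ is a power of two, we prove two nearly matching lower bounds. For filtrations definable in an o-minimal structure, which include ReLU, sigmoid and tanh networks of any size, our count is optimal up to an additive $O(\log N)$. For arbitrary continuous filtrations, it is optimal up to an additive $3$, provided that $N-1$ is also a power of two and $k<N$. For node filtrations on $k$ nodes, with zero-length bars retained, the same methods give the threshold $(2-1/k)N$ up to an additive $1+\log_2k$, again for powers of two $k<N$.

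## 1 Introduction

Persistence diagrams are often added to message passing graph neural networks to supply information about components and cycles. A learned function of the node features filters the graph, and the diagrams of one or several such filtrations form the readout (Horn et al., 2022). The expressive power of these readouts has been studied mainly for discrete colors (Immonen et al., 2023; Ballester and Rieck, 2024).

Shin et al. (2024) asked that the readout keep the node features from which it is computed. Their Topological Edge Diagram (TED) assigns to each edge a real number depending on the features of its endpoints. They proved that, under two mild hypotheses, one injective assignment preserves the multiset of node features. To realize it by a network, they assume that the feature space is countable. This assumption cannot simply be dropped, since no continuous real function is injective on unordered pairs of vectors in $\mathbb R^N$. The natural remedy is to use $L$ filtrations, and we ask how small $L$ can be for graphs with at most $k$ edges.

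Classical results place the answer between roughly $3N$ and $4N$. A single edge already forces an injection of the space of unordered pairs into $\mathbb R^L$. The non-immersion theorem of Davis (1984) then gives $L\ge 3N-O(\log N)$, as we recall in Lemma 9. In the other direction, Ostrand (1965) constructed $2d+1$ continuous functions on any $d$-dimensional compact metric space such that every continuous function is a sum of univariate functions of them. The distributions of these functions determine every finite multiset, so $4N+1$ continuous filtrations suffice. The converse theorem of Sternfeld (1985) concerns Ostrand's representation property, which is much stronger than separating multisets of a fixed size.

The question is also related to embeddings that sort several projections of a multiset of $k$ vectors (Balan et al., 2025). For linear projections and $N\ge2$, Dym et al. (2025) show that $k(N-1)+1$ suffice and that $\Omega(N\log k)$ are needed; see also Lester and Sørensen (2026). These lower bounds do not apply to nonlinear filtrations. Syed et al. (2026) use the Borsuk–Ulam theorem to obtain nonlinear lower bounds for a different readout, sum pooling. We know of no earlier lower bound for nonlinear edge filtrations that increases with $k$.

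Our results are the following. The graphs in the first three items satisfy the two hypotheses of Shin et al., recalled in Section 2.1.

1. For all $N$ and $k$, there are $\lceil(4-1/k)N\rceil$ smooth edge filtrations whose diagrams determine the node features of every graph with at most $k$ edges (Theorem 6).
2. If $k$ is a power of two and $N\ge128$, any continuous definable family with this property has more than $(4-1/k)N-6\log_2N-3$ members (Theorem 10). This covers networks of any depth and width with the common activations.
3. If $k$ and $N-1$ are powers of two and $k<N$, any continuous family with this property has at least $\lceil(4-1/k)N\rceil-3$ members (Theorem 15).
4. Sorting $\lceil(2-1/k)N\rceil$ nonlinear functions determines multisets of $k$ vectors. If $k$ is a power of two, then $\lfloor(2-1/k)N\rfloor$ are needed for $C^1$ functions. If also $k<N$, then $(2-1/k)N-\log_2k$ are needed for continuous functions (Theorem 6, Lemma 8 and Theorem 15).

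Three earlier ideas enter the proofs. Lefmann et al. (1997) bounded the size of sparse parity check matrices, with a probabilistic construction that is essentially optimal when the number of independent columns is a power of two; see also Frankl and Füredi (1986). Lemmas 5 and 8 are geometric counterparts of their two bounds, with dimension in place of counting. Splitting the vertices of a cube by parity is a standard way to produce multisets with equal linear projections (Matoušek et al., 2008; Dym et al., 2025). Finally, products of spheres indexed by a binary tree appear in the Borsuk–Ulam theorem of Gromov (2003) and Memarian (2011). We use a smaller symmetry group than theirs, in order to respect the parity splitting.

Sections 2 and 3 give background and notation. Section 4 reduces the problem to one about multisets, and Section 5 gives the construction. Sections 6 and 7 prove the definable and continuous lower bounds. Section 8 states what remains open.

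## 2 Preliminaries

We recall the diagrams under study and state the published results that the proofs use.

### 2.1 Edge Filtrations and Topological Edge Diagrams

A *colored graph* is a finite simple graph $G$ with a map $\mathcal C:V(G)\to\mathbb R^N$. An *edge filtration* is a bounded symmetric function $f:\mathbb R^N\times\mathbb R^N\to\mathbb R_{>0}$. All nodes are present at time $0$, and an edge $uv$ enters at time $f(\mathcal C(u),\mathcal C(v))$. We write $\mathrm{TED}(G,f)$ for the resulting pair of persistence diagrams in dimensions $0$ and $1$. This is the construction of Shin et al. (2024, Section 4.1), without the requirement that $f$ be injective.

Two colored graphs form an *admissible pair* if neither has isolated nodes and any two nodes of equal color, in either graph, have equal degree. These are the hypotheses of the preservation lemma of Shin et al. (2024, Section 4.2).

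### 2.2 Definable Sets and Maps

*Definable* means definable, with parameters, in a fixed o-minimal expansion of the real field. Semialgebraic sets are always definable. By Wilkie (1996), the real field with the exponential function is o-minimal. Hence results about definable maps apply to every finite network built from affine maps, products, ReLU, sigmoid, tanh and softplus.

We use the following facts (van den Dries, 1998, Chapters 4, 6 and 7).

- **(D1)** Let $A\subseteq\mathbb R^m\times\mathbb R^n$ be definable. The set $S_d$ of points of $\mathbb R^m$ whose fiber has dimension $d$ is definable, and the part of $A$ above it has dimension $\dim S_d+d$. Definable maps do not raise dimension.
- **(D2)** If $A$ is definable and nonempty, then $\dim(\overline A\setminus A)<\dim A$.
- **(D3)** A definable family of nonempty sets has a definable choice function.
- **(D4)** Given finitely many definable maps on a dense definable set $S\subseteq\mathbb R^N$, and finitely many definable subsets of $S$, there is an open ball in $S$ on which the maps are $C^1$ and which is contained in or disjoint from each subset.

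### 2.3 Characteristic Classes and Immersions

Cohomology has coefficients in $\mathbb Z_2$. We write $\gamma$ for the tautological line bundle on $\mathbb{RP}^n$, and recall that $T\mathbb{RP}^n\oplus\mathbb R\cong(n+1)\gamma$. For background on the first two facts, see Milnor and Stasheff (1974).

- **(T1)** Let $\eta$ be a vector bundle of rank $n$ over a closed $n$-manifold. The number of zeros of a transverse section is congruent modulo $2$ to the value of $w_n(\eta)$ on the fundamental class. If this value is nonzero, every continuous section has a zero.
- **(T2)** Let $\xi$ have rank $r$ over $B$, and let $x$ be the first Stiefel–Whitney class of the tautological line bundle on its projectivization $\mathbb P(\xi)$. Then $H^*(\mathbb P(\xi))$ is free over $H^*(B)$ on $1,x,\dots,x^{r-1}$, and $\sum_i w_i(\xi)x^{r-i}=0$.
- **(T3)** For $b>r$, the pair formed by the space of odd maps $S^{r-1}\to S^{b-1}$ and its subspace of linear isometries is $(2(b-r)-1)$-connected (Haefliger and Hirsch, 1962; James, 1976).
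- **(T4)** If $M$ is a closed $n$-manifold and $TM\oplus\nu$ is stably trivial for a bundle $\nu$ of rank $c\ge1$, then $M$ immerses in $\mathbb R^{n+c}$ (Hirsch, 1959).
- **(T5)** Let $\alpha(m)$ be the number of ones in the binary expansion of $m\ge1$. Then $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$ (Davis, 1984).

## 3 Notations and Conventions

We write multisets as $\{\!\{\cdots\}\!\}$ and identify them with their counting measures, so that they can be added, subtracted and restricted to subsets. A *$k$-multiset* has $k$ elements counted with multiplicity. Images of multisets are taken with multiplicity.

Let $X_r$ be the space of $r$-multisets in $\mathbb R^N$, with the quotient topology. Thus $X_1=\mathbb R^N$, and an edge filtration is a function on $X_2$. The colored edges of a graph $G$ form a multiset $E^{\mathcal C}(G)$ in $X_2$. For a multiset $P$ in $X_r$, we denote by $\partial P$ the sum of its members, which is a multiset in $\mathbb R^N$.

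For a map $f=(f_1,\dots,f_L)$ into $\mathbb R^L$ and multisets $P,Q$ in its domain, we write
$$P\sim_fQ\quad\Longleftrightarrow\quad f_i(P)=f_i(Q)\ \text{ for every } i.$$
We call $f$ *$k$-separating* if $P\sim_fQ$ implies $P=Q$ for all $k$-multisets. Adding common elements shows that a $k$-separating map is $s$-separating for $s\le k$. In particular, it is injective. We count $1$ as a power of two.

## 4 Theoretical Framework: Lossless Families of Filtrations

We first define the property under study and then express it without reference to persistence.

**Definition 1.** A family $f=(f_1,\dots,f_L)$ of edge filtrations is *$k$-lossless* if the following holds for every admissible pair $G,H$ of graphs with at most $k$ edges each. If $\mathrm{TED}(G,f_i)=\mathrm{TED}(H,f_i)$ for all $i$, then $G$ and $H$ have the same multiset of node colors.

**Lemma 2.** *A family $f$ is $k$-lossless if and only if $P\sim_fQ$ implies $\partial P=\partial Q$ for all $k$-multisets $P,Q$ in $X_2$.*

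**Proof.** Insert the edges in increasing order of $f_i$. An edge of value $t>0$ either merges two components and contributes $(0,t)$ in dimension $0$, or closes a cycle and contributes $(t,\infty)$ in dimension $1$. Hence, as Shin et al. observed, equal diagrams imply $E^{\mathcal C}(G)\sim_fE^{\mathcal C}(H)$.

Suppose that the condition holds. After padding both edge multisets with common elements, it gives $\partial E^{\mathcal C}(G)=\partial E^{\mathcal C}(H)$. The multiplicity of a color in $\partial E^{\mathcal C}(G)$ is the number of nodes of that color times their common positive degree. By admissibility, the node multisets agree.

Conversely, $P$ and $Q$ are the colored edges of two perfect matchings, with node multisets $\partial P$ and $\partial Q$. All degrees equal $1$, so the pair is admissible. Every edge of a matching merges two components, so $P\sim_fQ$ gives equal diagrams. ∎

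The next lemma shows that a failure on matchings also occurs on connected graphs.

**Lemma 3.** *If $f$ is not $k$-lossless and $n\ge6k$, then two colorings of the $n$-cycle have different multisets of colors and the same diagrams for every $f_i$.*

**Proof.** Choose $k$-multisets $P\sim_fQ$ with $\partial P\ne\partial Q$. List the members of $P$ and then those of $Q$ as $\{\!\{x_s,y_s\}\!\}$, $1\le s\le2k$. Form the cycle colored by $x_1,y_1,\dots,x_{2k},y_{2k}$, followed by $n-6k$ zero vectors. Let $V$ and $E$ be its multisets of colors and colored edges.

Obtain $G$ by replacing $x_s,y_s$ with $x_s,y_s,x_s,y_s$ for each $s\le k$. Obtain $H$ by doing so for each $s>k$. Their edge multisets are $E+2P\sim_fE+2Q$, and their node multisets are $V+\partial P\ne V+\partial Q$. In a cycle, every edge except the last one inserted merges two components. The diagrams therefore depend only on the multiset of edge values. ∎

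**Remark 4.** A node filtration $\psi_i:\mathbb R^N\to\mathbb R$ inserts each node at the value of its color, and each edge together with its later endpoint. If zero-length bars are retained, the birth times in dimension $0$ are exactly the node values (Immonen et al., 2023). On a complete graph, the diagrams depend only on the multiset of these values. Thus a family $\psi$ of node filtrations determines the node colors of all graphs with at most $k$ nodes if and only if it is $k$-separating on $\mathbb R^N$.

## 5 Construction: Polynomial Filtrations Near the Diagonal

Generic polynomials may have collisions. We bound the dimension of the set of collisions, and then compress the feature space into a small region that contains none.

**Lemma 5.** *Let $\Delta\subseteq Y\subseteq\mathbb R^M$ be semialgebraic, with $\dim Y\le d$ and $\dim\Delta=\delta\ge1$. Put $D=2d-\lfloor\delta/k\rfloor$. There is a polynomial map $\psi:\mathbb R^M\to\mathbb R^D$ of degree at most $2k-1$ that is $k$-separating on a neighborhood in $Y$ of some point of $\Delta$.*

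**Proof.** Let $\Pi$ be the space of polynomials on $\mathbb R^M$ of degree at most $2k-1$. For $2\le q\le2k$, let $W_q\subseteq\Pi^D\times Y^q$ consist of the tuples $(\psi,y_1,\dots,y_q)$ such that the $y_s$ are distinct and, for every $i$, each value in the list $\psi_i(y_1),\dots,\psi_i(y_q)$ occurs at least twice.

Fix distinct $y_1,\dots,y_q$. By interpolation, evaluation $\Pi\to\mathbb R^q$ is surjective. The condition on $\psi_i$ therefore defines a finite union of subspaces of codimension at least $q/2$. By (D1),
$$\dim W_q\le\dim\Pi^D+\tfrac q2(2d-D)\le\dim\Pi^D+\delta .$$
By (D1) again, we can fix $\psi$ such that its fiber $B_q\subseteq Y^q$ has dimension at most $\delta$ for every $q$.

A constant tuple $(p,\dots,p)$ never belongs to $B_q$. By (D2), the points $p$ for which it belongs to $\overline{B_q}$ form a set of dimension less than $\delta$. Choose $p\in\Delta$ outside these finitely many sets. Then $p$ has a neighborhood $O$ in $Y$ with $O^q\cap B_q=\emptyset$ for all $q$.

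Suppose that $P\sim_\psi Q$ are distinct $k$-multisets in $O$. After cancelling common elements, they are nonempty, have disjoint supports, and still satisfy $P\sim_\psi Q$. For each $i$, every point of either support shares its $\psi_i$-value with a point of the other. The points of the two supports thus form a tuple in some $O^q\cap B_q$, a contradiction. ∎

**Theorem 6.** *Let $N,k\ge1$.*

1. *There is a $k$-lossless family of $\lceil(4-1/k)N\rceil$ edge filtrations. It can be chosen $k$-separating on $X_2$, so that its diagrams also determine the colored edges.*
2. *There is a $k$-separating family of $\lceil(2-1/k)N\rceil$ functions on $\mathbb R^N$.*

*In both cases the functions are polynomials in the hyperbolic tangents of the input coordinates.*

**Proof.** The map
$$\theta(\{\!\{x,y\}\!\})=\bigl(x+y,\ (x-y)(x-y)^{\mathsf T}\bigr)$$
is injective on $X_2$, since its second component determines $x-y$ up to sign. Its image $Y$ is semialgebraic of dimension at most $2N$ and contains $\Delta=\mathbb R^N\times\{0\}$. Lemma 5 gives a polynomial map $\psi$ with
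$$4N-\lfloor N/k\rfloor=\lceil(4-1/k)N\rceil$$
coordinates, which is $k$-separating on a neighborhood $O$ of some $\theta(\{\!\{c,c\}\!\})$.

Let $\sigma(x)=c+\varepsilon\tanh x$, with $\tanh$ applied coordinatewise. For small $\varepsilon>0$, every $\theta(\{\!\{\sigma(x),\sigma(y)\}\!\})$ lies in $O$. Since $\sigma$ is injective, the map
$$\{\!\{x,y\}\!\}\mapsto\psi\bigl(\theta(\{\!\{\sigma(x),\sigma(y)\}\!\})\bigr)$$
is $k$-separating on $X_2$. Its coordinates are bounded, and adding constants makes them positive. Lemma 2 now gives (1).

For (2), apply Lemma 5 with $Y=\Delta=\mathbb R^N$ and compress in the same way. ∎

**Remark 7.** The pair encoder of Shin et al. (2024, Section 5.1) has the form $(\psi(x)+\psi(y),\,|\psi(x)-\psi(y)|)$. Adding and subtracting its two blocks gives twice the coordinatewise maximum and minimum. Take $\psi$ positive and $2k$-separating, as in Theorem 6(2). The maxima and minima of $\psi_i$ over the members of $P$ together form $\psi_i(\partial P)$, so these filtrations are $k$-lossless. Their number is
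$$4N-2\lfloor N/(2k)\rfloor\le\lceil(4-1/k)N\rceil+1 .$$
Thus, in the ranges covered by our lower bounds, a widened version of that encoder is nearly optimal.

## 6 Lower Bound: Definable Filtrations

We first bound $k$-separating maps on $\mathbb R^N$. We then treat graphs with one edge, and finally combine the two bounds.

### 6.1 Halving the Size of a Multiset

**Lemma 8.** *Let $k$ be a power of two, and let $U\subseteq\mathbb R^N$ be open and nonempty. If $\psi:U\to\mathbb R^D$ is $C^1$ and $k$-separating, then*
$$D\ge2N-1-\frac{N-1}{k}.$$
*Equivalently, $D\ge\lfloor(2-1/k)N\rfloor$.*

**Proof.** The map $\psi$ is injective. The constant rank theorem, applied where the rank of $d\psi$ is maximal, shows that this rank is $N$. Hence $D\ge N$, which is the case $k=1$.

Let $k\ge2$. After permuting the outputs and making a local $C^1$ change of variables, we may assume that
$$\psi(a,t)=(a,t,h(a,t)),\qquad a\in\mathbb R^{N-1},\quad t\in\mathbb R,\quad h(a,t)\in\mathbb R^{D-N},$$
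on an open box. Fix a value $t_0$ of the last variable in this box, and put $\rho(a,t)=(a,t_0)$. On the part of the box where $t>t_0$, define
$$\psi'(a,t)=\bigl(t,\ h(a,t),\ h(a,t_0)\bigr).$$

We claim that $\psi'$ is $(k/2)$-separating. Let $Z\sim_{\psi'}Z'$ be $(k/2)$-multisets. Then
$$Z+\rho(Z')\ \sim_\psi\ Z'+\rho(Z).$$
For the coordinates of $a$, this holds because $\rho$ preserves them. For $t$ and the coordinates of $h$, it follows from $Z\sim_{\psi'}Z'$. Since $\psi$ is $k$-separating, the two sides are equal. Restricting to $t>t_0$ gives $Z=Z'$.

By induction, $2(D-N)+1\ge2N-1-2(N-1)/k$, which is the required inequality. The equivalent form follows from $1+\lfloor(N-1)/k\rfloor=\lceil N/k\rceil$. ∎

### 6.2 Graphs with One Edge

Let $\xi=\mathbb R^N\oplus N\gamma$, a bundle of rank $2N$ over $\mathbb{RP}^{N-1}$. Its sphere bundle $S(\xi)$ consists of the triples $(u,y,z)$ of vectors in $\mathbb R^N$ with $|u|=1$ and $|y|^2+|z|^2=1$, where $(u,y,z)$ is identified with $(-u,y,-z)$. For $p=(u,y,z)$, write $-p=(u,-y,-z)$. The map
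$$e_0:S(\xi)\to X_2,\qquad e_0(u,y,z)=\{\!\{\,y+z+u,\ y-z-u\,\}\!\}\tag{1}$$
is well defined and continuous. It satisfies
$$e_0(p)\ne e_0(-p)\quad\text{for all }p.\tag{2}$$
Indeed, if the two pairs were equal, comparing their sums would give $y=0$. Then $u+z=\pm(u-z)$, which forces $z=0$ or $u=0$, and both are impossible.

The next lemma is a routine consequence of classical immersion theory.

**Lemma 9.** *Let $N\ge128$ and $b=\lfloor3N-1-6\log_2N\rfloor$. No continuous map $X_2\to\mathbb R^b$ is injective.*

**Proof.** Put $\lambda=\log_2N$ and $c=b-2N$. Since $N\ge128$, we have $c\ge N/2+1$.

Suppose that $g$ is such an injection. By (2), normalizing $g(e_0(p))-g(e_0(-p))$ gives a map $S(\xi)\to S^{b-1}$ that is odd on every fiber. The base has dimension $N-1<2c-1$. By (T3) and obstruction theory, the map can be deformed into a fiberwise linear isometry. Hence $\xi\oplus\nu$ is trivial for a bundle $\nu$ of rank $c$. Since $\xi\cong T\mathbb{RP}^{N-1}\oplus\mathbb R^{N+1}$, fact (T4) gives an immersion of $\mathbb{RP}^{N-1}$ in $\mathbb R^{N-1+c}$.

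Now take $m=\lfloor(N+1)/2-\lambda\rfloor\ge1$. We have $\alpha(m)\le\log_2(m+1)\le\lambda$, and therefore
$$2(m+\alpha(m)-1)\le N-1,\qquad 4m-2\alpha(m)>2N-2-6\lambda\ge N-1+c .$$
Restricting the immersion to a projective subspace contradicts (T5). ∎

### 6.3 Graphs with $k$ Edges

By Lemma 9, any $b$ filtrations confuse two edges in every region of the feature space. We select an $N$-parameter family of such collisions and apply Lemma 8 to the remaining filtrations along this family.

**Theorem 10.** *Let $k$ be a power of two and $N\ge128$. Every $k$-lossless family of $L$ continuous definable edge filtrations satisfies*
$$L>\Bigl(4-\frac1k\Bigr)N-6\log_2N-3 .$$

**Proof.** Let $f$ be the family, and let $b$ be as in Lemma 9. Since $f$ is $1$-lossless, it is injective on $X_2$, so $L>b$. This settles $k=1$. Assume $k\ge2$, and write $f=(g,h)$, where $g$ has $b$ coordinates.

Let $S$ be the set of $z\in\mathbb R^N$ for which there are $e,e'\in X_2$ with $g(e)=g(e')$ such that $z$ has larger multiplicity in $e$ than in $e'$. This set is definable. We claim that it is dense. For any open ball $O\subseteq\mathbb R^N$, the $2$-multisets in $O$ form a space homeomorphic to $X_2$. By Lemma 9, this space contains $e\ne e'$ with $g(e)=g(e')$. Some point of $O$ has larger multiplicity in $e$ than in $e'$, and this point lies in $S$.

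By (D3), we can choose witnesses
$$e(z)=\{\!\{z,r_1(z)\}\!\},\qquad e'(z)=\{\!\{r_2(z),r_3(z)\}\!\}$$
with $r_1,r_2,r_3$ definable on $S$. Put
$$\psi(z)=\bigl(h(e(z)),\,h(e'(z))\bigr)\in\mathbb R^{2(L-b)}.$$
By (D4), there is an open ball $U\subseteq S$ on which $\psi$ and the $r_i$ are $C^1$, and on which each $r_i$ either is the identity or has no fixed point. After shrinking $U$, we have $r_i(U)\cap U=\emptyset$ in the second case. There is then a constant $m\in\{1,2\}$ such that
$$\bigl(e(z)-e'(z)\bigr)\big|_U=m\,\{\!\{z\}\!\}\qquad\text{for all }z\in U.\tag{3}$$

We claim that $\psi$ is $(k/2)$-separating on $U$. Let $Z\sim_\psi Z'$ be $(k/2)$-multisets in $U$, and form the following $k$-multisets in $X_2$:
$$P=e(Z)+e'(Z'),\qquad Q=e(Z')+e'(Z).$$
We have $P\sim_gQ$ because $g\circ e=g\circ e'$. We have $P\sim_hQ$ because $Z\sim_\psi Z'$. Lemma 2 gives $\partial P=\partial Q$. By (3), the restriction of $\partial P-\partial Q$ to $U$ is $m(Z-Z')$. Hence $Z=Z'$, as claimed.

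Lemma 8 now gives $2(L-b)\ge2N-1-2(N-1)/k$. Since $b>3N-2-6\log_2N$, we obtain
$$L\ge b+N-\frac12-\frac{N-1}k>\Bigl(4-\frac1k\Bigr)N-6\log_2N-3 .\qquad∎$$

**Corollary 11.** *Let $N\ge128$, and let $f$ consist of $L$ continuous definable edge filtrations.*

1. *For any $k\ge1$, if $f$ is $k$-lossless, then $L>(4-2/k)N-6\log_2N-3$.*
2. *For any $n\ge6$, if the diagrams of $f$ determine the multiset of colors of every colored $n$-cycle, then $L>(4-12/n)N-6\log_2N-3$.*

**Proof.** For (1), apply Theorem 10 to the largest power of two not exceeding $k$. For (2), let $\kappa$ be the largest power of two not exceeding $n/6$. Then $\kappa>n/12$, and $f$ is $\kappa$-lossless by Lemma 3. ∎

## 7 Lower Bound: Continuous Filtrations

For arbitrary continuous functions, neither definable choice nor the inverse function theorem is available. We therefore find all the edges of a collision at once, as a zero of an equivariant map.

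### 7.1 A Borsuk–Ulam Theorem for Cubes

Let $\Gamma_j\cong(\mathbb Z_2)^{j+1}$ have generators $\tau_0,\dots,\tau_j$, and let $b_0,\dots,b_j$ be positive integers. Suppose that $\Gamma_j$ acts smoothly and freely on a closed manifold $\Sigma$ of dimension $2^j(b_0+\dots+b_j)$. Given maps $F_l:\Sigma\to\mathbb R^{b_l}$, consider the following system in the unknown $p\in\Sigma$:
$$F_l(gp)=F_l(\tau_lgp)\qquad(0\le l\le j,\ g\in\Gamma_j).\tag{4}$$
The orbit of $p$ is the vertex set of a combinatorial cube, and (4) says that $F_l$ agrees at the two ends of each edge in direction $l$. The elements $g$ and $\tau_lg$ give the same equation, so the system has $\dim\Sigma$ scalar equations. Its solution set is $\Gamma_j$-invariant.

**Definition 12.** We call $\Sigma$ *odd of type $(b_0,\dots,b_j)$* if, for some smooth maps $F_l$, the system (4) has invertible Jacobian at every solution and its solutions form an odd number of orbits.

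**Lemma 13.** *Let $\Sigma$ be odd of type $(b_0,\dots,b_j)$.*

1. *The system (4) has a solution for all continuous maps $F_0,\dots,F_j$.*
2. *Let $b\ge1$ and $n=2^{j+1}b$. Then $\Sigma'=\Sigma\times\Sigma\times S^n$ is odd of type $(b_0,\dots,b_j,b)$ under the action*
$$g(p,q,v)=(gp,gq,v)\quad(g\in\Gamma_j),\qquad\tau_{j+1}(p,q,v)=(q,p,-v).$$

**Proof.** (1) Let $V$ be the space of tuples $(A_0,\dots,A_j)$ of functions $A_l:\Gamma_j\to\mathbb R^{b_l}$ with $A_l(\tau_lg)=-A_l(g)$. The group acts on $V$ by translating the argument, and $\dim V=\dim\Sigma$. The map
$$p\mapsto\bigl(g\mapsto F_l(gp)-F_l(\tau_lgp)\bigr)_{0\le l\le j}$$
is equivariant. It therefore defines a section of the vector bundle $(\Sigma\times V)/\Gamma_j\to\Sigma/\Gamma_j$, whose zeros are the orbits of solutions. By hypothesis, one such section is transverse and has an odd number of zeros. The claim follows from (T1).

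(2) The action is free, since $\Gamma_j$ acts freely on the first factor and every other element sends $v$ to $-v$. Moreover, $\dim\Sigma'=2^{j+1}(b_0+\dots+b_j+b)$.

Choose $F_0,\dots,F_j$ as in Definition 12, and let $Z$ be their finite solution set. Write
$$\mathbb R^{n+1}=(\mathbb R^b)^{\Gamma_j}\oplus\mathbb Rv_0$$
as an orthogonal sum with $|v_0|=1$. For $g\in\Gamma_j$, let $\pi_g:\mathbb R^{n+1}\to\mathbb R^b$ be the projection onto the factor indexed by $g$. Fix one representative in each orbit of $Z$. Since $Z$ is finite and the action is free, there are smooth maps $\Lambda:\Sigma\to\mathbb R^b$ and $T:\Sigma\to\operatorname{Hom}(\mathbb R^{n+1},\mathbb R^b)$ such that

- $|\Lambda(p)-\Lambda(q)|>2$ for distinct $p,q\in Z$, and
- $T(gp_0)=\pi_g$ for every representative $p_0$ and every $g\in\Gamma_j$.

Define
$$F'_l(p,q,v)=F_l(p)\quad(l\le j),\qquad F'_{j+1}(p,q,v)=\Lambda(p)+T(p)v .$$
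The equations of (4) with $l\le j$ say exactly that $p,q\in Z$. The remaining equations are
$$\Lambda(gp)-\Lambda(gq)+\bigl(T(gp)+T(gq)\bigr)v=0\qquad(g\in\Gamma_j).\tag{5}$$
For $p,q\in Z$, the last term has norm at most $2$, so (5) forces $p=q$. As $g$ varies, $T(gp)$ then runs through all the projections, and (5) becomes $v=\pm v_0$. Thus there are $2|Z|$ solutions. They form $2|Z|/|\Gamma_{j+1}|=|Z|/|\Gamma_j|$ orbits, which is an odd number.

At a solution, the Jacobian is block triangular in $(p,q,v)$. Its first two diagonal blocks are Jacobians of the original system. The third is $\dot v\mapsto(2T(gp)\dot v)_{g\in\Gamma_j}$ on $v_0^\perp$. All three are invertible. ∎

### 7.2 From Cubes to Graphs

We realize each doubling step by translating two configurations in opposite directions. This keeps their node features from cancelling.

**Proposition 14.** *Let $r\in\{1,2\}$ and $k=2^j<N$. Let $\Sigma_0$ be odd of type $(b_0)$, and let $e_0:\Sigma_0\to X_r$ be continuous with $e_0(p)\ne e_0(\tau_0p)$ for all $p$. If*
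$$L\le b_0+\sum_{l=1}^j\Bigl\lfloor\frac{N-1}{2^l}\Bigr\rfloor,$$
*then every continuous $f:X_r\to\mathbb R^L$ admits $k$-multisets $P\sim_fQ$ with $\partial P\ne\partial Q$.*

**Proof.** For $1\le l\le j$, put $b_l=\lfloor(N-1)/2^l\rfloor\ge1$ and
$$\Sigma_l=\Sigma_{l-1}\times\Sigma_{l-1}\times S^{2^lb_l}.$$
By Lemma 13(2), $\Sigma_l$ is odd of type $(b_0,\dots,b_l)$. Since $2^lb_l\le N-1$, we may regard the last factor as a unit sphere in a subspace of $\mathbb R^N$.

Define $e_l:\Sigma_l\to X_r$ recursively. By compactness, choose $R_l$ larger than the norm of every vector occurring in a value of $e_{l-1}$. Let $e_l(p,q,v)$ be the multiset $e_{l-1}(p)$ translated by $R_lv$.

Let $\operatorname{sgn}:\Gamma_l\to\{\pm1\}$ be the homomorphism sending every generator to $-1$, and consider the signed measure on $\mathbb R^N$
$$\mu_l(p)=\sum_{g\in\Gamma_l}\operatorname{sgn}(g)\,e_l(gp).$$
We claim that it never vanishes. For $l=0$, this is the hypothesis on $e_0$. For $l\ge1$, the measure $\mu_l(p,q,v)$ is $\mu_{l-1}(p)$ translated by $R_lv$, minus $\mu_{l-1}(q)$ translated by $-R_lv$. These two nonzero measures are supported in the open balls of radius $R_l$ about $R_lv$ and $-R_lv$. The balls are disjoint, which proves the claim.

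After adding constant coordinates, split $f$ into blocks $f^{(0)},\dots,f^{(j)}$ of sizes $b_0,\dots,b_j$. By Lemma 13(1), the system (4) with $F_l=f^{(l)}\circ e_j$ has a solution $p\in\Sigma_j$. Put
$$P=\{\!\{e_j(gp):\operatorname{sgn}g=1\}\!\},\qquad Q=\{\!\{e_j(gp):\operatorname{sgn}g=-1\}\!\}.$$
Each has $2^j=k$ members. For a coordinate in block $l$, the bijection $g\mapsto\tau_lg$ matches its values on $P$ with its values on $Q$. Hence $P\sim_fQ$, while $\partial P-\partial Q=\mu_j(p)\ne0$. ∎

**Theorem 15.** *Let $k<N$ be a power of two.*

1. *If $N-1$ is a power of two, every $k$-lossless family of $L$ continuous edge filtrations satisfies*
$$L\ \ge\ 4N-3-\frac{N-1}k\ \ge\ \Bigl\lceil\Bigl(4-\frac1k\Bigr)N\Bigr\rceil-3 .$$
2. *With no further condition on $N$, every continuous $k$-separating map $\mathbb R^N\to\mathbb R^D$ satisfies $D\ge(2-1/k)N-\log_2k$.*

**Proof.** (1) Let $\xi'$ be the restriction of $\xi$ to $\mathbb{RP}^{N-2}$. Take $\Sigma_0=S(\xi')$ with $\tau_0p=-p$. This manifold has dimension $3N-3$, and its quotient is $\mathbb P(\xi')$.

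Let $t=w_1(\gamma)$, so that $t^{N-1}=0$ on $\mathbb{RP}^{N-2}$. Since $N-1$ is a power of two,
$$w(\xi')=(1+t)^N=(1+t)(1+t^{N-1})=1+t .$$
By (T2), we have $x^{2N}=tx^{2N-1}$, and hence
$$x^{3N-3}=t^{N-2}x^{2N-1}\ne0 .$$

An odd map $F_0:\Sigma_0\to\mathbb R^{3N-3}$ is a section of the sum of $3N-3$ copies of the tautological line bundle on $\mathbb P(\xi')$. The top Stiefel–Whitney class of this sum is $x^{3N-3}$. By (T1), a smooth transverse section has an odd number of zeros. For such an $F_0$, the system (4) reads $2F_0(p)=0$. Thus $\Sigma_0$ is odd of type $(3N-3)$.

By (2), Proposition 14 applies to the map (1). Together with Lemma 2, it gives
$$L\ge1+(3N-3)+\sum_{l=1}^{\log_2k}\frac{N-1}{2^l}=4N-3-\frac{N-1}k .$$
The second inequality holds because $(N-1)/k$ is an integer not exceeding $N/k$.

(2) Take $\Sigma_0=S^{N-1}$ with the antipodal action, and let $e_0$ be its inclusion in $\mathbb R^N$. Projection onto the first $N-1$ coordinates shows that $\Sigma_0$ is odd of type $(N-1)$. Since $\lfloor(N-1)/2^l\rfloor\ge N/2^l-1$, Proposition 14 gives
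$$D\ge1+\sum_{l=0}^{\log_2k}\Bigl\lfloor\frac{N-1}{2^l}\Bigr\rfloor\ge\Bigl(2-\frac1k\Bigr)N-\log_2k .\qquad∎$$

## 8 Conclusion

The preservation property of TED extends from countable colors to features in $\mathbb R^N$, with $\lceil(4-1/k)N\rceil$ filtrations for admissible graphs with at most $k$ edges. For powers of two $k$, definable filtrations can improve this count by at most $O(\log N)$. If also $N-1$ is a power of two and $k<N$, arbitrary continuous filtrations can improve it by at most $3$.

Two gaps remain. When $k$ is not a power of two, we only place the coefficient of $N$ for definable filtrations between $4-2^{-\lfloor\log_2k\rfloor}$ and $4-1/k$. For general $N$, we do not know whether Theorem 10 holds without definability.

Finally, our lower bounds concern filtrations that depend on the two endpoint colors, as in the definition of TED. They do not cover filtration values computed by further message passing on the line graph, as in the LGVR algorithm of Shin et al. It would be interesting to know how many filtrations that extra step can save.
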